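\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wt}{\widetilde{W}_T}

\title{Dataset-Size-Independent Accuracy of Flowtree\\for General Ground Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distance compares probability distributions through a ground metric on their supports.
Flowtree and kd-Flowtree approximate it by computing a transport plan on a tree and pricing that plan in the ground metric.
Their characteristic guarantee is that search accuracy does not deteriorate as the dataset grows.
However, this guarantee has been studied only for particular trees and for $\ell_p$ ground norms with $p\le2$.
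In this paper, we ask which ground norms admit such a guarantee when the tree may be chosen freely, and what it must cost in terms of the dimension $D$.
We show that the answer is given by $\kappa(X)$, the least distortion of a linear embedding of the ground space $X$ into $\ell_{1/2}$.
For two-point distributions, the best approximation factor over all random binary trees equals $\kappa(X)$ up to a factor $2^{O(\log^*D)}$.
For $s$-point distributions, it lies between $\Omega(\min\{s,\kappa(X)\})$ and $\kappa(X)\cdot\widetilde O(\log^2s)$.
Hence the best dimension-free guarantee for a family of norms is either polylogarithmic in $s$ or at least linear in $s$.
For $\ell_p^D$ with $2\le p\le\infty$, we determine the two-point factor to be $\Theta(D^{1/2-1/p})$.
\end{abstract}

\section{Introduction}
Optimal transport measures the difference between two probability distributions by the cheapest way of moving one onto the other.
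When a unit of mass pays the distance it travels in a ground space, the optimal cost is the Wasserstein distance $W_1$.
A standard application is retrieval, for example of documents represented as distributions of word vectors~\cite{kusner}.

Since a search evaluates many distances, fast approximations are needed.
Flowtree~\cite{backurs} builds a quadtree on the ground points, matches mass greedily from the leaves upward, and reports the ground cost of the resulting plan.
For uniform distributions on $s$ points, it finds an $O(\log^2s)$-approximate nearest neighbor with probability $0.99$, however large the dataset is.
This factor was later improved to $\widetilde O(\log s)$~\cite{chen}.
Recently, Teshigawara et al.~\cite{kd} replaced the quadtree by a kd-tree and observed better accuracy on text data.
Assuming that splits halve the cells on average, they state the factor $O(D^{1-1/\log s}\log^2s)$ for the $\ell_1$ norm on $\R^D$.

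This last bound is independent of the dataset size but polynomial in the dimension.
It suggests a question that concerns all splitting rules at once:
\emph{when is a factor growing with $D$ the necessary price of independence from the dataset size?}
For $\ell_1$ it is not necessary, as the quadtree shows.
However, the algorithm makes sense for every ground norm.
One might hope, for instance, that the boxes of a well-chosen kd-tree suit the $\ell_\infty$ norm.

The usual lower bounds for tree embeddings do not settle this question, because Flowtree never uses the length of a tree edge.
Its tree need not have small cells or any notion of scale.
On the real line, the tree that splits off one point at a time from left to right makes Flowtree exact.

In this paper, we answer the question for every norm, up to a factor $2^{O(\log^*D)}$, where $\log^*$ is the iterated logarithm.
Up to this factor and logarithms of $s$, the best strategy is to change coordinates by a linear map and then use a tree that ignores the data.
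No tree does better in the worst case, even if it is computed from the whole dataset in unlimited time.

Section~2 gives the definitions and the earlier results that we use.
Section~3 states and proves the characterization.
Section~4 applies it to specific norms and removes the iterated logarithm for $\ell_p$.

Our contributions are the following.
\begin{itemize}
\item We show that the best dataset-size-independent accuracy of Flowtree is governed by the linear distortion $\kappa(X)$ of the ground space into $\ell_{1/2}$.
The lower bound needs only two-point distributions, or three-point distributions in the case of nearest-neighbor search.
\item We prove a second lower bound with no loss in the dimension.
It implies that a family of norms admits a dimension-free guarantee polylogarithmic in $s$ exactly when $\kappa$ is bounded on the family.
\item We determine the two-point factor up to absolute constants for all $\ell_p$ norms and for the operator norm.
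For $\ell_\infty^D$ it is $\Theta(\sqrt D)$, so no kd-tree improves by more than a constant factor on treating this norm as Euclidean.
\end{itemize}

\section{Related Work}
This section defines Flowtree on an arbitrary tree and recalls results on its accuracy and on embeddings of norms.
Throughout, $X=(\R^D,\|\cdot\|)$ is a normed space and logarithms are to base $2$.
The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log\log s$.

\subsection{Wasserstein Distance and Flowtree}
\begin{dfn}[Wasserstein distance]
An \emph{$s$-point distribution} is a measure $\frac1s\sum_{i=1}^s\delta_{a_i}$ with $a_i\in X$, repetitions allowed.
The cost of a coupling $P$ of $\mu$ and $\nu$ is $\sum_{a,b}P(a,b)\|a-b\|$, and $W_1(\mu,\nu)$ is the least cost of a coupling.
\end{dfn}

A \emph{tree} on a finite ground set $G\subset X$ is a rooted tree with leaf set $G$ in which every internal node has two children.
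Deleting an edge divides $G$ into two sets, which we call \emph{sides}.

\begin{dfn}[Flowtree~\cite{backurs}]
A coupling is a \emph{Flowtree coupling} for $T$ if there is no side that it moves mass both into and out of.
We write $\Wt(\mu,\nu)$ for the least cost of a Flowtree coupling.
\end{dfn}

Flowtree couplings are the optimal couplings for the tree metric under any positive edge weights, and the greedy bottom-up algorithm returns one of them.
Taking the least cost grants the algorithm the most favorable tie-breaking, which strengthens our lower bounds.
Our upper bounds hold for every Flowtree coupling.
Quadtrees are covered as well, since a guarantee that holds for all tie-breaking on a tree of larger degree passes to any binary refinement.

Single leaves are sides, so mass common to $\mu$ and $\nu$ stays in place.
Thus $\Wt$, like $W_1$, depends only on $\mu-\nu$ and scales with it.
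We write $ab\,|\,a'b'$ if some side contains $a,b$ and neither of $a',b'$.
We use four elementary facts.
\begin{itemize}
\item[(T1)] Two sides $S,S'$ never cross: one of $S\cap S'$, $S\setminus S'$, $S'\setminus S$, $G\setminus(S\cup S')$ is empty.
\item[(T2)] In the left-to-right order of the leaves, each side is an interval or the complement of an interval.
\item[(T3)] For four distinct leaves, exactly one of the three divisions into two pairs is realized by a side.
\item[(T4)] If $\mu(S)\le\nu(S)$, a Flowtree coupling moves no mass out of the side $S$.
In particular, if $\mu=\frac12(\delta_a+\delta_b)$, $\nu=\frac12(\delta_{a'}+\delta_{b'})$ and $ab'\,|\,a'b$, then it sends $a$ to $b'$ and $b$ to $a'$.
\end{itemize}

\subsection{Known Accuracy Guarantees}
The best published guarantee that we know of is the following.

\begin{thm}[Flowtree on the hypercube~{\cite[Section~3.1]{chen}}]\label{thm:chen}
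For every $M$ there is a random rooted tree with leaf set $\{0,1\}^M$, not necessarily binary, with the following property.
For any two multisets of $s\ge2$ points, with probability at least $0.99$, every greedy bottom-up matching has Hamming cost at most $h(s)$ times the optimum.
Here $h(s)=\widetilde O(\log s)$ does not depend on $M$.
\end{thm}

For an arbitrary ground metric, random tree embeddings give the factor $O(\log|G|)$~\cite{frt}, which grows with the data.
Backurs et al.~\cite{backurs} showed that such growth is necessary for the quadtree when the plan is priced in the tree metric.
We know of no earlier lower bound for Flowtree over all trees in terms of the ground norm.

\subsection{Linear Embedding of Norms}
\begin{dfn}[Linear distortion]
For $0<p\le1$, let $c_p(X)$ be the infimum of those $K$ for which some linear map $A:X\to\ell_p$ satisfies $\|x\|/K\le\|Ax\|_p\le\|x\|$ for all $x$.
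We put $\kappa(X)=c_{1/2}(X)$.
\end{dfn}

The spaces $\ell_q$ with $1\le q\le2$ embed linearly and isometrically into $L_1$, and $L_1$ embeds in the same way into $L_{1/2}$~\cite{bdk}.
Discretizing these embeddings and using John's theorem gives $1\le\kappa(X)\le c_1(X)\le\sqrt D$.

The closest earlier result is due to Andoni, Krauthgamer and Razenshteyn~\cite[Theorems~1.2 and~1.3]{akr}.
If $X$ has $b$-bit distance sketches with approximation $K$, then $c_{1-\varepsilon}(X)=O(bK/\varepsilon)$ for $0<\varepsilon<1/3$, and $c_1(X)=O(bK\log 2D)$.
Since $\ell_{1/2}$ has sketches of constant size and constant approximation~\cite{indyk}, this has the following consequence.

\begin{thm}[Comparison of distortions~\cite{akr,indyk}]\label{thm:akr}
For $0<\varepsilon<1/3$ we have $c_{1-\varepsilon}(X)\le C\kappa(X)/\varepsilon$. Moreover, $c_1(X)\le C\kappa(X)\log 2D$.
\end{thm}

Our result is an analogue for Flowtree of their equivalence between sketching and embedding.
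A tree is not a constant-size sketch, since it records the relative position of arbitrarily many points.
The main work below is to extract a stable feature of a point from a tree that has no scale.
We then apply Fourier analysis to this feature, in the spirit of Aharoni, Maurey and Mityagin~\cite{amm}.

\section{Main Results}
In this section, we first define the accuracy of the best tree and state the characterization.
We then prove the upper bound, construct the vectors used in the hard instances, and prove the two lower bounds.

\subsection{Accuracy of the Best Tree}
\begin{dfn}[Best dataset-size-independent factor]
Let $\alpha_s(X)$ be the infimum of those $\alpha$ such that every finite $G\subset X$ carries a random tree $T$ with
\[
\Pr\bigl[\Wt(\mu,\nu)\le\alpha\,W_1(\mu,\nu)\bigr]\ge0.99
\]
for each pair of $s$-point distributions $\mu,\nu$ on $G$.
\end{dfn}

The law of $T$ may depend on $G$ in any way.
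Adding a common atom to $\mu$ and $\nu$ shows that $1\le\alpha_s(X)\le\alpha_{s+1}(X)$.

\begin{thm}[Characterization of Flowtree accuracy]\label{thm:main}
For every $D$-dimensional normed space $X$ and every $s\ge2$,
\begin{itemize}
\item[(a)] $\alpha_s(X)\le C\,h(s)\min\{c_1(X),\ \kappa(X)\log s\}$, and in particular $\alpha_2(X)=O(\kappa(X))$;
\item[(b)] $\alpha_2(X)\ge c\,2^{-12\log^*D}\,\kappa(X)$;
\item[(c)] $\alpha_s(X)\ge c\min\{s,\kappa(X)\}$.
\end{itemize}
\end{thm}

Parts (a) and (c) immediately give a gap in the possible dependence on $s$.

\begin{cor}[Dichotomy]
Let $\mathcal X$ be a family of finite-dimensional normed spaces.
If $\kappa$ is bounded on $\mathcal X$, then $\sup_{X\in\mathcal X}\alpha_s(X)=\widetilde O(\log^2s)$.
Otherwise, $\sup_{X\in\mathcal X}\alpha_s(X)\ge cs$ for every $s\ge2$.
\end{cor}

The same quantity controls nearest-neighbor search.
Let $\beta_s(X)$ be the infimum of those $\beta$ with the following property.
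For every finite $G$ and every dataset of $s$-point distributions on $G$, there is a random tree such that, for each $s$-point query $\nu$ on $G$, the item minimizing $\Wt(\cdot,\nu)$ is a $\beta$-approximate nearest neighbor with probability at least $0.99$.

\begin{prop}[Search accuracy]
For $s\ge3$, we have $\alpha_{s-1}(X)\le\beta_s(X)\le\alpha_s(X)$.
\end{prop}

\begin{proof}
If $\mu'$ is returned and $\mu^*$ is nearest, then $W_1(\mu',\nu)\le\Wt(\mu',\nu)\le\Wt(\mu^*,\nu)$.
This gives the second inequality.

For the first, fix $\alpha>\beta_s(X)$ and $G$, and rescale so that atoms have mass one.
List all pairs $\mu_i\ne\nu_i$ of $(s-1)$-point distributions on $G$, and put $w_i=W_1(\mu_i,\nu_i)$.
Choose points with $\|z_i-z_i'\|=\alpha w_i$, each pair being farther than $\alpha\max_jw_j$ from $G$ and from the other pairs.
Let the dataset consist of all $\mu_i+\delta_{z_i}$ and all $\nu_i+\delta_{z_i'}$.

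The query $\nu_i+\delta_{z_i}$ is at distance $w_i$ from $\mu_i+\delta_{z_i}$ and at distance at least $\alpha w_i$ from every other item.
The Flowtree estimate for the item $\nu_i+\delta_{z_i'}$ is exactly $\alpha w_i$.
A successful search therefore implies $\Wt(\mu_i,\nu_i)\le\alpha w_i$.
Restricting the tree to $G$ gives $\alpha_{s-1}(X)\le\alpha$.
\end{proof}

\subsection{Upper Bound via Linear Embedding}
The upper bound combines known tools.
Raising distances to a power close to $1$ is the device used in~\cite{bi,backurs,kd}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $0<p\le1$, and let $A:X\to\ell_p$ have distortion $K$.
The metric $\|Ax-Ay\|_p^p$ on $G$ is a nonnegative combination of cut metrics.
This is clear for $p=1$.
For $p<1$, the function $|t|^p$ is a multiple of $\int_0^\infty\min\{|t|,w\}w^{p-2}\,dw$, and $\min\{|t|,w\}/w$ is the probability that a randomly shifted grid of width $w$ separates two reals at distance $|t|$.
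Hence, after scaling, this metric embeds into a hypercube with distortion at most $2$.

Restrict the tree of Theorem~\ref{thm:chen} to the image of $G$ and refine it to a binary tree.
By Birkhoff's theorem, a Flowtree coupling is an average of matchings contained in its support, and each of these is a greedy matching for the original tree.
Let $d_i$ be the ground lengths in such a matching and $d_i^*$ those in an optimal matching.
On the event of Theorem~\ref{thm:chen},
\[
\sum_id_i\le\Bigl(\sum_id_i^p\Bigr)^{1/p}
\le K\Bigl(2h(s)\sum_i(d_i^*)^p\Bigr)^{1/p}
\le 2Kh(s)\,\bigl(2s\,h(s)\bigr)^{1/p-1}\sum_id_i^* .
\]
The choice $p=1$ gives the first bound.
For $p=1-1/(4\log s)$, we have $(2s\,h(s))^{1/p-1}=O(1)$, and Theorem~\ref{thm:akr} allows $K=O(\kappa(X)\log s)$.
\end{proof}

\subsection{Construction of Test Vectors}
To prove $\alpha_s(X)\ge\alpha$, it suffices by averaging to give a ground set and a random pair $(\mu,\nu)$ on it such that, for every fixed tree,
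\begin{equation}\label{eq:yao}
\Pr\bigl[\Wt(\mu,\nu)\ge\alpha W_1(\mu,\nu)\text{ and }\mu\ne\nu\bigr]>0.01 .
\end{equation}
Our pairs are built from a unit vector $v$ and a much shorter vector $Z$.
They are chosen so that any feature which is stable under translation by $Z$ is also stable under translation by $v$.

\begin{lem}[Test vectors]\label{lem:vec}
Let $1<K<\kappa(X)$.
There are a random unit vector $v$ and a symmetric random vector $Z$ with the following properties.
\begin{itemize}
\item[(i)] $\E|\xi(v)|^{1/2}\le K^{-1/2}$ for every linear functional $\xi$ of norm one.
\item[(ii)] A sum of $n$ independent copies of $Z$ has the law of $n^2Z$.
Moreover, $\|Z\|\le\Lambda/K$ for a finite random variable $\Lambda$ whose law does not depend on $X$ or $K$.
\item[(iii)] If $\Delta$ is a linear combination of at most four copies of $v$ with coefficients in $[-1,1]$, then for every linear functional $\xi$,
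\[
\E[1-\cos\xi(\Delta)]\le2.02\,\E[1-\cos\xi(Z)].
\]
\end{itemize}
\end{lem}

\begin{proof}
We begin with a standard duality argument (compare~\cite{lp}).
Let $\Sigma$ be the unit sphere of $X$.
In $C(\Sigma)$, the convex cone of finite sums $\sum_i|\xi_i|^{1/2}$ is disjoint from the open convex set $\{f:K^{-1/2}<f<1\}$, because $\kappa(X)>K$.
Hence some nonzero signed measure $\lambda_+-\lambda_-$, written in Jordan decomposition, is nonnegative on the cone and negative on the open set.
Taking the supremum over the open set gives $\lambda_+(\Sigma)\le K^{-1/2}\lambda_-(\Sigma)$, so $\lambda_-\ne0$.
Nonnegativity on the cone then forces $\lambda_+\ne0$.
Let $u$ and $v$ have laws proportional to $\lambda_+$ and $\lambda_-$, respectively. Then
\[
\E|\xi(u)|^{1/2}\ge K^{1/2}\psi(\xi),\qquad\text{where }\psi(\xi)=\E|\xi(v)|^{1/2}.
\]
This implies (i).

Let $\Gamma_k$ be the arrival times of a unit-rate Poisson process, $\epsilon_k$ random signs, and $u_k$ copies of $u$, with the process, the signs and the copies all independent.
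Using the series representation of stable laws~\cite{lwz}, put
\[
Z=\frac{400}{K}\sum_{k\ge1}\epsilon_k\Gamma_k^{-2}u_k,\qquad\Lambda=400\sum_{k\ge1}\Gamma_k^{-2}.
\]
Since $\int_0^\infty(1-\cos t^{-2})\,dt=\sqrt{\pi/2}$, the exponential formula for Poisson processes gives
\[
\E e^{i\xi(Z)}=\exp\Bigl(-20\sqrt{\pi/2}\,K^{-1/2}\,\E|\xi(u)|^{1/2}\Bigr)\le e^{-20\psi(\xi)}.
\]
The equality proves the scaling in (ii), and the triangle inequality proves the bound on $\|Z\|$.
Finally, $1-\cos t\le2\min\{1,|t|^{1/2}\}$ and $|t|^{1/2}$ is subadditive. Therefore
\[
\E[1-\cos\xi(\Delta)]\le2\min\{1,4\psi(\xi)\}\le\frac{2}{1-e^{-5}}\bigl(1-e^{-20\psi(\xi)}\bigr),
\]
which proves (iii).
\end{proof}

We now fix the setting for parts (b) and (c).
Choose absolute constants $C_0,C_1$ with
\[
\E\min\{1,(\Lambda+4)/C_0\}\le10^{-4},\qquad\Pr[\Lambda>C_1]\le10^{-3}.
\]
Put $K=\kappa(X)/2$.
We may assume $K\ge10^5(C_1+2)$, since otherwise both parts follow from $\alpha_s\ge1$.
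Let $B$ be the ball of radius $R=C_0D$ about the origin, and let $x$ be uniform in $B$ and independent of all the test vectors.

The ground set $G$ is a maximal $1/K$-separated subset of $2B$.
For $y\in X$, let $[y]$ be a nearest point of $G$, with ties broken by a fixed order.
Then $\|[y]-y\|\le1/K$ for $y\in2B$.
Comparing volumes gives $|G|\le(4RK+1)^D$, and so $\log^*|G|\le\log^*D+O(1)$.

A \emph{feature} is a measurable map $F:X\to[0,\infty)^M$ whose values have Euclidean length $|F|\le1$.
Note that $|F(y)-F(y')|^2\le2$.
For a random vector $W$ independent of $x$, put $\mathcal E_F(W)=\E|F(x+W)-F(x)|^2$.

\begin{lem}[Transfer of stability]\label{lem:transfer}
For every feature $F$ and every $\Delta$ as in Lemma~\ref{lem:vec},
\begin{equation}\label{eq:transfer}
\mathcal E_F(\Delta)\le2.02\,\mathcal E_F(Z)+0.001 .
\end{equation}
Moreover, if $(W,W')$ is independent of $x$ and $\|W'\|$ is at most a copy of $\Lambda+4$, then
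\begin{equation}\label{eq:shift}
\bigl|\,\E|F(x+W)-F(x+W')|^2-\mathcal E_F(W-W')\,\bigr|\le0.0002 .
\end{equation}
\end{lem}

\begin{proof}
For fixed $w$, the total variation distance between $x$ and $x+w$ equals $\Pr[x+w\notin B]$, which is at most $\tau(w)=\min\{1,D\|w\|/R\}$.
Conditioning on $(W,W')$ and using $\E\tau(W')\le10^{-4}$ gives~\eqref{eq:shift}.

Let $f=F1_B/\sqrt{\operatorname{vol}B}$.
Each of $\mathcal E_F(w)$ and $\int|f(y+w)-f(y)|^2dy$ equals $\E\bigl[|F(x+w)-F(x)|^2\,1_{x+w\in B}\bigr]$ plus a term in $[0,2\tau(w)]$.
By Plancherel's theorem, the integral equals $2\int(1-\cos\xi(w))|\hat f(\xi)|^2d\xi$.
Integrating Lemma~\ref{lem:vec}(iii) against $|\hat f|^2$ gives~\eqref{eq:transfer}, because $2\E\tau(\Delta)+4.04\,\E\tau(Z)\le0.001$.
\end{proof}

\subsection{Lower Bound for Two-Point Distributions}
The feature for part (b) will be an approximate centroid, in the tree, of a small cloud of points.
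An exact centroid is unstable, so we randomize its choice.
We first do this on a line.
The recursion on the logarithm of an interval length is due to Beimel, Nissim and Stemmer~\cite{bns}, who used it for differential privacy.
We include a proof of the form that we need.
Write $\rho_0(\sigma,\sigma')$ for the largest difference between the distribution functions of $\sigma$ and $\sigma'$.

\begin{lem}[Stable interior point]\label{lem:line}
There is a map $\Psi$ from probability measures on $\{0,\dots,N-1\}$ to such measures with the following properties.
The measure $\Psi(\sigma)$ is supported between the least and the greatest point of the support of $\sigma$, and
\[
\|\Psi(\sigma)-\Psi(\sigma')\|_1\le L_0(N)\,\rho_0(\sigma,\sigma'),\qquad L_0(N)=O(4^{\log^*N}).
\]
\end{lem}

\begin{proof}
For $N\le8$, take the identity map and $L_0(N)=16$.
For larger $N$, we construct $\Psi$ with $L_0(N)=4L_0(\lceil\log N\rceil+1)+2800$.
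This suffices, since the recursion has $\log^*N+O(1)$ steps.

Let $Q(t)=\min\{z:\sigma(-\infty,z]\ge t\}$, and consider the nonincreasing function
\[
J(t)=\bigl\lceil\log\bigl(1+Q(1-t)-Q(t)\bigr)\bigr\rceil,\qquad0<t\le\tfrac12 .
\]
Let $\hat\sigma$ be the law of $J(t)$ for $t$ uniform in $[0.1,0.35]$. It is a measure on $\{0,\dots,\lceil\log N\rceil\}$.
Draw $j$ from $\Psi(\hat\sigma)$ and put $g=2^{\max\{j-1,0\}}$.
Then draw $z\in g\mathbb Z$ with probability proportional to
\[
w(z)=\min\bigl\{\sigma(-\infty,z],\ \sigma[z,\infty),\ (\sigma[z-3g,z+3g]-0.2)_+\bigr\}.
\]
Let $\Psi(\sigma)$ be the law of $z$.
The first two terms of the minimum give the support property.

We check that the total weight is at least $0.1$.
Since $J(0.35)\le j\le J(0.1)$, we have $Q(0.65)-Q(0.35)<2g$, and $[Q(0.1),Q(0.9)]$ contains at least $g$ integers.
This interval therefore contains some $z\in g\mathbb Z$ with $|z-Q(0.35)|<g$.
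The window $[z-3g,z+3g]$ contains $[Q(0.35),Q(0.65)]$, so $w(z)\ge0.1$.
Also, each integer lies in at most seven windows, so at most $35$ weights are positive.

Now let $\delta=\rho_0(\sigma,\sigma')$, and use primes for the objects built from $\sigma'$.
We may assume $\delta<0.1$.
From $Q(t-\delta)\le Q'(t)\le Q(t+\delta)$ we get $J'(t)\le J(t-\delta)$ on $[0.1,0.35]$, and likewise with $J,J'$ exchanged.
Hence $\rho_0(\hat\sigma,\hat\sigma')\le4\delta$.
For a value of $j$ that both measures can produce, each weight changes by at most $2\delta$, so $\|w-w'\|_1\le140\delta$.
The normalized weights thus differ by at most $2\cdot140\delta/0.1=2800\delta$ in $\ell_1$.
Adding the $\ell_1$ distance between the two laws of $j$ proves the recursion.
\end{proof}

For probability measures on the leaves of a tree, put
\[
\rho(\pi,\pi')=\max_{S\text{ a side}}|\pi(S)-\pi'(S)|.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
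Fix a tree $T$ on $G$. The argument has three steps:
\begin{enumerate}
\item Selecting a central node of a measure in a way that is Lipschitz for $\rho$.
\item Constructing small clouds that change little in $\rho$ under translation by $Z$.
\item Showing that two distant clouds often share a central node, and that this forces a wrong matching.
\end{enumerate}

\noindent\textbf{(1) Central nodes.}
The mass of a node is the mass of the leaves below it.
Call a node \emph{central} for $\pi$ if its mass is at least $0.6$ and each of its children has mass at most $0.7$.
Let $M_\pi(d)$ be the largest mass of a node at depth $d$, or $0$ if there is no such node.
This function is nonincreasing, with $M_\pi(0)=1$ and $M_\pi(|G|)=0$.
Define a probability measure on depths by
\[
\sigma_\pi[d,\infty)=\min\{1,\ 10(M_\pi(d)-0.6)_+\}.
\]
Then $\rho_0(\sigma_\pi,\sigma_{\pi'})\le10\rho(\pi,\pi')$.

A depth $d$ drawn from $\Psi(\sigma_\pi)$ satisfies $M_\pi(d)>0.6$ and $M_\pi(d+1)<0.7$.
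So the heaviest node at depth $d$ is unique and central.
Let $\lambda_\pi$ be its law.
If $\rho(\pi,\pi')<0.1$, a depth that both measures can produce yields the same node for both.
Consequently, in all cases,
\[
\|\lambda_\pi-\lambda_{\pi'}\|_1\le L\,\rho(\pi,\pi'),\qquad L=10L_0(|G|)+20=O(4^{\log^*D}).
\]

\noindent\textbf{(2) Stable clouds.}
Put $k=\lceil20L\rceil$ and $n=k^3$. These numbers do not depend on $T$.
Let $Z_1',Z_1,\dots,Z_n$ be independent copies of $Z/4$, and let $\pi_y$ be the law of $[y+Z_2+\dots+Z_n]$.
We claim that for every $y$,
\begin{equation}\label{eq:smooth}
\E\,\rho(\pi_{y+Z_1},\pi_{y+Z_1'})\le8/k .
\end{equation}

Let $\bar\pi=\E\pi_{y+Z_1}$.
For $P\subset G$, let $H$ be the indicator of $[y+Z_1+\dots+Z_n]\in P$.
The variables $\E[H\mid Z_i]-\E H$ are orthogonal projections of $H-\E H$ onto mutually orthogonal subspaces, and they have equal norms.
Bessel's inequality gives
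\[
\E\bigl(\pi_{y+Z_1}(P)-\bar\pi(P)\bigr)^2\le\frac{\operatorname{Var}H}{n}\le\frac1{4n}.
\]
For $l=1,\dots,k$, mark the shortest prefix of the leaf order with $\bar\pi$-mass at least $l/k$, and also the prefix that is one leaf shorter.
Every prefix lies between two sets, each marked or equal to $\emptyset$ or $G$, whose $\bar\pi$-masses differ by at most $1/k$.
Therefore
\[
\E\max_{P\text{ a prefix}}|\pi_{y+Z_1}(P)-\bar\pi(P)|\le\frac1k+\sqrt{\frac{2k}{4n}}\le\frac2k .
\]
By (T2), $\E\rho(\pi_{y+Z_1},\bar\pi)\le4/k$, and the triangle inequality gives~\eqref{eq:smooth}.

\noindent\textbf{(3) A wrong matching.}
Define the feature $F(y)=\sqrt{\lambda_{\pi_y}}$, with one coordinate for each node.
Then $|F(y)-F(y')|^2\le L\rho(\pi_y,\pi_{y'})$.
Since $Z_1-Z_1'$ has the law of $Z$, inequalities~\eqref{eq:smooth} and~\eqref{eq:shift} give $\mathcal E_F(Z)\le0.4002$.
By~\eqref{eq:transfer}, $\mathcal E_F(v)<1$.
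Unit vectors with disjoint supports are at squared distance $2$.
So, with probability at least $1/2$ over $(x,v)$, some node $q$ is central for both $\pi_x$ and $\pi_{x+v}$.

Put $r=(C_1n^2+1)/K$.
We show that $\alpha_2(X)\ge0.1/r$, which proves (b) because $n^2=O(L^6)$.
We may assume $r\le0.1$.
By Lemma~\ref{lem:vec}(ii), for $y\in\{x,x+v\}$ the measure $\pi_y$ has mass at least $0.999$ within distance $r$ of $y$.
In particular $q$ is not a leaf, since such a leaf would be within $r$ of both $x$ and $x+v$.

The leaves below the two children of $q$ and the remaining leaves divide $G$ into three parts, each a side or empty.
Under either measure each part has mass at most $0.7$, so at least two parts have mass at least $0.15$.
Hence some side $S$ has mass in $[0.15,0.7]$ under both measures.

Given $(x,v)$, draw $a,a'$ from $\pi_x$ and $b,b'$ from $\pi_{x+v}$, independently.
Set $\mu=\frac12(\delta_a+\delta_b)$ and $\nu=\frac12(\delta_{a'}+\delta_{b'})$.
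The law of this pair does not depend on $T$.
When $q$ exists, $S$ or its complement witnesses $ab'\,|\,a'b$ with probability at least $2(0.15\cdot0.85)^2>0.032$.
Thus, with probability at least $0.016-0.004>0.01$, we have $ab'\,|\,a'b$ and all four points are within $r$ of their centers.
On this event $W_1\le2r$, while $\Wt\ge1-2r\ge0.8$ by (T4).
This establishes~\eqref{eq:yao} with $\alpha=0.4/r$.
\end{proof}

\subsection{Dimension-Free Lower Bound}
With more support points, we can avoid Lemma~\ref{lem:line}.
The feature is now the branching point of three leaves, and we turn its instability into transport cost.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix a tree $T$ on $G$. The argument again has three steps:
\begin{enumerate}
\item Constructing a bounded cloud whose points are well separated.
\item Showing that the tree path of a close pair often shares an edge with the path of a distant pair.
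\item Combining one distant pair with many close pairs.
\end{enumerate}

\noindent\textbf{(1) A separated cloud.}
Every ball of radius $1/4$ contains $v$ with probability at most $\sqrt{2/K}$.
Indeed, if the ball contains a unit vector, then a norming functional of that vector is at least $1/2$ on the ball, and Lemma~\ref{lem:vec}(i) applies.

Let $y=v'+v''/8$, where $v',v''$ are independent copies of $v$.
If $\|y-z\|\le1/32$, then $\|v'-z\|\le1/4$ and $\|v''-8(z-v')\|\le1/4$. Hence
\begin{equation}\label{eq:ball}
\Pr[\|y-z\|\le1/32]\le2/K\qquad\text{for every }z\in X .
\end{equation}
Let $y_1',y_2',y_1,y_2,\dots$ be independent copies of $y$, independent of $Z$.

\noindent\textbf{(2) Overlapping paths.}
The paths between three distinct leaves have a unique common node, their median.
Its three edges divide $G$ into three sides, one containing each leaf.
Given $y_1,y_2,y_3$, define a feature with one coordinate for each side as follows.
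If $[z+y_1],[z+y_2],[z+y_3]$ are distinct, let $F(z)$ be the basis vector of the side at their median that contains $[z+y_1]$.
Otherwise let $F(z)=0$.
By~\eqref{eq:ball}, each of $F(x)$, $F(x+y_1')$ and $F(x+y_2')$ vanishes with probability at most $6/K\le10^{-4}$.

Write $p_{ij}=[x+y_i+y_j']$.
If $F(x+y_1')=F(x+y_2')\ne0$, then $p_{11}p_{12}\,|\,p_{21}p_{22}$.
Exchanging $(y_1,y_2)$ with $(y_1',y_2')$ shows that the latter event has the same probability as $p_{11}p_{21}\,|\,p_{12}p_{22}$.
The two are disjoint by (T1), so each has probability at most $1/2$.
Therefore
\[
\E|F(x+y_2')-F(x+y_1')|^2\ge2\bigl(\tfrac12-2\cdot10^{-4}\bigr).
\]
Apply~\eqref{eq:shift} and then~\eqref{eq:transfer} with $\Delta=y_2'-y_1'$, conditionally on $y_1,y_2,y_3$, and average.
This gives $\E|F(x+Z)-F(x)|^2\ge0.49$, and so
\[
\Pr[F(x)\ne0\text{ and }F(x+Z)\ne F(x)]\ge0.24 .
\]

Put $a_i=[x+y_i]$ and $b_i=[x+y_i+Z]$.
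Starting from a distinct triple $a_1,a_2,a_3$, replace $a_i$ by $b_i$ for $i=1,2,3$ in turn.
Suppose that the path from $a_i$ to $b_i$ shares no edge with the path between the other two current leaves.
Since all degrees are at most three, the two paths share no node.
The replacement then leaves the triple distinct and does not change the median or the side assigned to each index.
Thus, on the event above, one of the following pairs of paths shares an edge:
\[
(a_1,b_1)\text{ and }(a_2,a_3);\qquad(a_2,b_2)\text{ and }(b_1,a_3);\qquad(a_3,b_3)\text{ and }(b_1,b_2).
\]
Choose $(\theta_1,\theta_2)$ uniformly from $\{(0,0),(1,0),(1,1)\}$, and define
\[
a_0=[x+y_1'+\theta_1Z],\qquad b_0=[x+y_2'+\theta_2Z].
\]
By exchangeability of the copies of $y$, for every $i\ge1$ the paths $(a_i,b_i)$ and $(a_0,b_0)$ share an edge with probability at least $0.24/3=0.08$.

\noindent\textbf{(3) The hard instance.}
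Let $m+1=\min\{s,\lfloor K/2000\rfloor\}$.
For each $i=0,\dots,m$, an independent fair coin gives one of $a_i,b_i$ to $\mu$ and the other to $\nu$.
This defines two $(m+1)$-point distributions whose law does not depend on $T$.

Call $i\ge1$ \emph{blocked} if some side $S$ with $\mu(S)\le\nu(S)$ contains the $\mu$-point of pair $i$ but not its $\nu$-point.
Condition on all the points, and suppose that paths $i$ and $0$ share an edge. Fix such an edge.
Condition also on coin $i$, and let $S$ be the side of this edge containing the $\mu$-point of pair $i$.
Then $(m+1)(\mu(S)-\nu(S))$ equals $1$ plus a nonempty sum of independent random signs.
Such a sum is negative with probability at least $1/4$.
Hence $i$ is blocked with probability at least $0.02$.

Call $i$ \emph{bad} if it is blocked, $\|Z\|\le C_1/K$, and $y_i$ is farther than $1/32$ from the other $m+1$ copies of $y$ in the instance.
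By~\eqref{eq:ball}, $i$ is bad with probability at least $0.02-0.001-2(m+1)/K\ge0.018$.
So, with probability at least $0.013$, at least $0.005m$ indices are bad.

By (T4), the $\mu$-point of a bad pair sends all its mass to points of other pairs.
These are at distance at least $1/32-(C_1+2)/K\ge1/64$.
On the other hand, matching every pair to itself is a coupling. On this event, therefore,
\[
(m+1)\Wt(\mu,\nu)\ge\frac{0.005\,m}{64},\qquad(m+1)W_1(\mu,\nu)\le3+\frac{m(C_1+2)}{K}\le C .
\]
By~\eqref{eq:yao}, $\alpha_s(X)\ge\alpha_{m+1}(X)\ge cm$, which proves (c).
\end{proof}

\section{Application to Specific Norms}
In this section, we give a sharp bound for $\ell_p$ norms and then discuss matrix norms and the size of the hard ground sets.

\subsection{Sharp Accuracy for $\ell_p$ Norms}
For $\ell_p$, product noise controls all sides of the tree simultaneously, so no central node has to be selected.

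\begin{thm}[Two-point accuracy in $\ell_p$]\label{thm:lp}
For all $D$ and all $2\le p\le\infty$,
\[
c\,D^{1/2-1/p}\le\alpha_2(\ell_p^D)\le C\,D^{1/2-1/p}.
\]
\end{thm}

\begin{proof}
The identity map into $\ell_2^D$ has distortion $D^{1/2-1/p}$, so the upper bound follows from Theorem~\ref{thm:main}(a).

For the lower bound, let $\zeta\in[-1,1]^D$ have independent coordinates with density $f(t)\propto(1-t^2)_+^6$.
Put $\phi=-f'/f$, so that $\phi(t)=12t/(1-t^2)$.
Each $\phi(\zeta_j)$ has mean zero and finite fourth moment.
Let $G$ be a finite grid, specified below, and fix a tree on it.
Let $[\,\cdot\,]$ be coordinatewise rounding to $G$, and let $\pi_y$ be the law of $[y+\zeta]$.

\noindent\textbf{(1) Gradient bound.}
For an event $E$, put $g_j(E)=\E[1_E\,\phi(\zeta_j)]$.
For every Euclidean unit vector $\theta$ we have $\E(\sum_j\theta_j\phi(\zeta_j))^4\le3\E\phi(\zeta_1)^4$.
H\"older's inequality then gives
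\[
\sum_jg_j(E)^2\le C\Pr[E]^{3/2}.
\]
Differentiating the density shows that $\partial_j\pi_y(S)=g_j(\{[y+\zeta]\in S\})$.

Fix $y$, and assign to the leaves, in left-to-right order, consecutive subintervals of $[0,1]$ whose lengths are their $\pi_y$-masses.
Let $\omega$ be uniform in the subinterval of the leaf $[y+\zeta]$, so that $\omega$ is uniform in $[0,1]$.
By (T2), each side corresponds to an event $\{\omega\in I\}$ for an interval $I$, or to its complement. Complementation only changes the sign of $g_j$.
Up to a null set, $I$ is a disjoint union of dyadic intervals, at most two of each length $2^{-l}$ with $l\ge1$.
Thus $m_j(y)=\max_S|\partial_j\pi_y(S)|$ satisfies
\[
m_j(y)\le2\sum_{l\ge1}\Bigl(\sum_{I\text{ dyadic},\,|I|=2^{-l}}g_j(\{\omega\in I\})^2\Bigr)^{1/2}.
\]
By Minkowski's inequality,
\[
\Bigl(\sum_jm_j(y)^2\Bigr)^{1/2}\le2\sum_{l\ge1}\bigl(C\,2^{l}\,2^{-3l/2}\bigr)^{1/2}=:C_2 .
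\]
In particular, $m_j(y)\le C_2$ and $\frac1D\sum_jm_j(y)\le C_2/\sqrt D$, for every grid and every tree.

\noindent\textbf{(2) Indistinguishable clouds.}
Put $t=\sqrt D/(100C_2)$ and $R=50C_2t^2$.
Let $x$ be uniform in $[-R,R]^D$, and let $j$ be an independent uniform coordinate.
Take $G$ to be a grid of spacing at most $1$ covering $[-R-t-2,R+t+2]^D$.
Make it so fine that, for every value of $x$, four independent samples from $\pi_x$ are distinct with probability at least $0.99$.
For $0\le t'\le t$ and fixed $j$, the total variation distance between $x+t'e_j$ and $x$ is at most $t/(2R)$. Hence
\[
\E\,\rho(\pi_x,\pi_{x+te_j})\le\int_0^t\E\,m_j(x+t'e_j)\,dt'\le t\Bigl(\frac{C_2}{\sqrt D}+\frac{C_2t}{2R}\Bigr)=0.02 .
\]

\noindent\textbf{(3) A wrong matching.}
If $a,a',b,b'$ are independent samples from $\pi_x$, then $ab'\,|\,a'b$ has probability at least $0.33$, by (T3) and symmetry.
For fixed $a,a',b$, the set of values of $b'$ for which this holds is the union of the sides that contain $a$ and avoid $a',b$.
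These sides are nested by (T1), so their union is a side or is empty.
The same holds for $b$ when $a,a',b'$ are fixed.
Changing the laws of $b$ and $b'$ to $\pi_{x+te_j}$, one at a time, therefore lowers the probability by at most $2\rho(\pi_x,\pi_{x+te_j})$.

After this change, $ab'\,|\,a'b$ holds with probability at least $0.29$.
Each point is within $\ell_p$ distance $2D^{1/p}$ of its center.
On this event, $\mu=\frac12(\delta_a+\delta_b)$ and $\nu=\frac12(\delta_{a'}+\delta_{b'})$ satisfy $W_1\le4D^{1/p}$ and, by (T4), $\Wt\ge t-4D^{1/p}$.
It follows that
\[
\alpha_2(\ell_p^D)\ge\max\Bigl\{1,\ \frac{t}{4D^{1/p}}-1\Bigr\}\ge\frac{t}{8D^{1/p}} .\qedhere
\]
\end{proof}

\subsection{Matrix Norms and Effect of the Ground Set Size}
The operator norm and the nuclear norm $\|\cdot\|_*$ on $n\times n$ matrices are within a factor $\sqrt n$ of the Frobenius norm, so both have $c_1\le\sqrt n$.
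The operator norm contains $\ell_\infty^n$ on the diagonal, and Theorem~\ref{thm:lp} applies to it.

For the nuclear norm, Pisier~\cite{pisier} proved that $c_1=\Omega(\sqrt n)$. A moment comparison gives the same for $\kappa$.
Let $H$ be a random sign matrix, and let $H'$ be the outer product of two independent random sign vectors.
For every functional $\xi$, the variables $\xi(H)$ and $\xi(H')$ have the same second moment $\sigma^2$, and $\E\xi(H')^4\le9\sigma^4$.
The Paley--Zygmund inequality gives $\E|\xi(H)|^{1/2}\le C\,\E|\xi(H')|^{1/2}$.
Summing over the coordinates of an embedding yields
\[
\kappa^{-1/2}\,\E\|H\|_*^{1/2}\le C\,\E\|H'\|_*^{1/2}=Cn^{1/2}.
\]
Since $\|H\|_*\ge n^2/\|H\|_{\mathrm{op}}$ and $\E\|H\|_{\mathrm{op}}=O(\sqrt n)$, we obtain $\kappa=\Omega(\sqrt n)$.
Table~\ref{tab:norms} collects the resulting bounds.

\begin{table}[h]
\centering
\caption{Best dataset-size-independent accuracy of Flowtree. The first row was previously known~\cite{chen}.}
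\label{tab:norms}
\vspace{0.2cm}
\begin{tabular}{lccc}
\toprule
Ground norm & Lower bound on $\alpha_2$ & Upper bound on $\alpha_2$ & Upper bound on $\alpha_s$\\
\midrule
$\ell_p^D$, $1\le p\le2$ & $1$ & $O(1)$ & $\widetilde O(\log s)$\\
$\ell_p^D$, $2<p\le\infty$ & $\Omega(D^{1/2-1/p})$ & $O(D^{1/2-1/p})$ & $D^{1/2-1/p}\,\widetilde O(\log s)$\\
Operator, $n\times n$ & $\Omega(\sqrt n)$ & $O(\sqrt n)$ & $\sqrt n\,\widetilde O(\log s)$\\
Nuclear, $n\times n$ & $\sqrt n/2^{O(\log^*n)}$ & $O(\sqrt n)$ & $\sqrt n\,\widetilde O(\log s)$\\
\bottomrule
\end{tabular}
\end{table}

The ground sets of Section~3 have $N=\exp(O(D\log D))$ points.
In $\ell_\infty$, they give $N$-point ground sets on which every random tree loses a factor $(\log N)^{1/2-o(1)}$, already for two-point distributions.
Very large ground sets are unavoidable in such examples, because the factor $O(\log N)$ is always attainable~\cite{frt}.
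Our lower bounds therefore limit guarantees that hold for all dataset sizes. They do not predict poor accuracy on a vocabulary of moderate size.

\section{Conclusion}
We determined which ground norms allow Flowtree to have accuracy independent of the dataset size and of the dimension.
The necessary dimension factor is the linear distortion of the norm into $\ell_{1/2}$, up to $2^{O(\log^*D)}$ in general and up to constants for $\ell_p$.
Adapting a kd-tree, or any other tree, to the dataset cannot avoid this factor in the worst case.

We have not proved that $\alpha_2(X)=\Theta(\kappa(X))$ for every norm.
The only nonconstant loss in our argument occurs in Lemma~\ref{lem:line}.
For the closely related problem of private quasi-concave optimization, a loss exponential in $\log^*N$ is necessary~\cite{cohen}.
This suggests that closing the gap requires an argument that selects no single node, as in the proof of Theorem~\ref{thm:lp}.

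\begin{thebibliography}{99}
\bibitem{kusner} M.~Kusner, Y.~Sun, N.~Kolkin, and K.~Weinberger. From word embeddings to document distances. In \emph{ICML}, 2015.
\bibitem{backurs} A.~Backurs, Y.~Dong, P.~Indyk, I.~Razenshteyn, and T.~Wagner. Scalable nearest neighbor search for optimal transport. In \emph{ICML}, 2020. arXiv:1910.04126.
\bibitem{chen} X.~Chen, R.~Jayaram, A.~Levi, and E.~Waingarten. New streaming algorithms for high dimensional EMD and MST. In \emph{STOC}, 2022. arXiv:2111.03528.
\bibitem{kd} K.~Teshigawara, K.~Oh, K.~Kobayashi, and K.~Nakata. Kd-tree based Wasserstein distance approximation for high-dimensional data. arXiv:2601.12975, 2026.
\bibitem{frt} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 69(3):485--497, 2004.
\bibitem{bdk} J.~Bretagnolle, D.~Dacunha-Castelle, and J.-L.~Krivine. Lois stables et espaces $L^p$. \emph{Ann. Inst. H. Poincar\'e B}, 2:231--259, 1966.
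\bibitem{akr} A.~Andoni, R.~Krauthgamer, and I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM J. Comput.}, 47(3):890--916, 2018. arXiv:1411.2577.
\bibitem{indyk} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 53(3):307--323, 2006.
\bibitem{amm} I.~Aharoni, B.~Maurey, and B.~S.~Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. \emph{Israel J. Math.}, 52:251--265, 1985.
\bibitem{bi} A.~Ba\v{c}kurs and P.~Indyk. Better embeddings for planar earth-mover distance over sparse sets. In \emph{SoCG}, 2014.
\bibitem{lp} J.~Lindenstrauss and A.~Pe{\l}czy\'nski. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. \emph{Studia Math.}, 29:275--326, 1968.
\bibitem{lwz} R.~LePage, M.~Woodroofe, and J.~Zinn. Convergence to a stable distribution via order statistics. \emph{Ann. Probab.}, 9(4):624--632, 1981.
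\bibitem{bns} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. \emph{Theory of Computing}, 12(1):1--61, 2016.
\bibitem{pisier} G.~Pisier. Some results on Banach spaces without local unconditional structure. \emph{Compositio Math.}, 37(1):3--19, 1978.
\bibitem{cohen} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023. arXiv:2211.06387.
\end{thebibliography}

\end{document}
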